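# Unbalanced Scores: Identifying Treatment Effects under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a generative model that fits observational data must also give the right treatment effects. We consider models in which two injective decoders share a latent variable, and the covariates reach the outcomes only through a learned prognostic score. We call such a model *unbalanced* if its propensity has no atoms given its score. For any regular joint law of the potential outcomes and almost every assignment mechanism, we prove that every unbalanced model that fits the observed distribution gives the true counterfactual of almost every individual. Confounding can have any strength, no instrument or proxy is designated, the latent density is unrestricted, and the truth is not assumed to belong to the model class. The result is stable: a fitting error $\delta$ gives a counterfactual error of at most $\delta^\alpha$ with probability tending to one, where $\alpha$ can be brought arbitrarily close to 1. For monotone models we replace "almost every" by an explicit condition, which we verify for the Gaussian–logistic design behind Intact-VAE.

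## 1. Introduction

Under unobserved confounding, identification of treatment effects usually starts from knowledge of which variables play which roles. The analyst names an instrument, or a pair of proxies, and the conclusion depends on that choice. Representation learning promises to remove this step: fit a generative model to all the covariates, and read the effects off the model.

Wu & Fukumizu (2021a) gave this promise a precise form. Their Intact-VAE combines prognostic scores (Hansen, 2008) with injective decoders. Their Theorem 2 asserts that a model of this kind which reproduces the observed conditional distribution also reproduces the treatment effects. As stated, the assertion fails (Example 1 below), and their later identification theorems assume unconfoundedness (Wu & Fukumizu, 2021b; 2022).

We show that prognostic scores and injective decoders do suffice, after two changes. First, the model must generate the treatment as well as the outcome, and must let the treatment depend on the latent variable. Second, the learned score must *fail* to be a balancing score. Units with the same score and different propensities then act as if they had received different values of an instrument. The model is free to choose which units share a score, so the difficulty is to exclude every wrong choice at once. We prove that, for almost every assignment mechanism, no wrong choice fits the data.

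The main **contributions** are:

1) An identification theorem in which fit implies correctness, over all measurable scores, with only a regularity assumption on the true potential outcomes (Theorem 1);
2) A version with no exceptional set for monotone models (Theorem 2), which covers the Intact-VAE design (Corollary 3);
3) An almost linear stability bound (Theorem 3), and an estimator of individual counterfactuals whose rate is close to that of density estimation (Corollary 2).

### 1.1 Related Work

**Generative models for causal inference.** CEVAE (Louizos et al., 2017) relies on recovering the confounder distribution, which can fail (Rissanen & Marttinen, 2021). Intact-VAE builds on the identifiable VAE of Khemakhem et al. (2020), whose prior is an exponential family. We need no such prior, and we do not recover the confounder.

**Injective outcome models with known instruments.** Chernozhukov & Hansen (2005) identify effects from an instrument under rank similarity. Vuong & Xu (2017) identify the map between the two potential outcomes. Nasr-Esfahany et al. (2023) and Braun et al. (2025) treat bijective generative models, and Bruneel-Zupanc & Beyhum (2024) use two designated, partly valid instruments. Our Lemma 1 is a density form of the Chernozhukov–Hansen moment condition. In these works the roles of the variables are given. See also Braun et al. (2026) on identifying and testing counterfactual maps through covariate heterogeneity.

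**Unknown instruments.** Several results apply when some members of a finite list of candidates are valid. They use linear models (Kang et al., 2016; Silva & Shimizu, 2017; Guo et al., 2018), or a constant effect with as few as one valid candidate (Sun et al., 2023). Guo et al. (2024) test a given candidate in additive models. Huang et al. (2026) recover valid components of an instrument from multiple environments. Other methods learn an instrument as a function of the covariates (Yuan et al., 2022; Dean et al., 2026), and Dean et al. caution that validity is not guaranteed. To our knowledge, Theorem 1 is the first guarantee that covers all nonlinear ways of splitting the covariates, with nonparametric, vector-valued effects.

**Genericity.** Excluding a null set of mechanisms is familiar from faithfulness in causal discovery (Meek, 1995). We borrow polynomial perturbations from Sauer et al. (1991), the Borel–Cantelli route to Hölder bounds from Hunt & Kaloshin (1999), and a counting inequality of Kővári et al. (1954).

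## 2. Setup: Treatment Effects and Assignment Mechanisms

Let $X$ be a covariate in a standard Borel space, $T\in\{0,1\}$ a treatment, and $Y(0),Y(1)\in\mathbb R^n$ the potential outcomes. We observe $(X,T,Y)$ with $Y=Y(T)$. The targets are the individual counterfactual $Y(1-T)$ and, when it exists, the conditional average treatment effect (CATE) $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

The law of $(Y(0),Y(1),T)$ given $X$ depends on $X$ only through $W=\psi(X)$, which lies in an open set $\mathcal W\subset\mathbb R^m$. One may take $W=X$. The map $\psi$ allows for irrelevant covariates, and the learner does not know it.

The *outcome mechanism* is the law of $(Y(0),Y(1))$ given $W$. We assume that $Y(t)$ has a conditional density $q_t(y|w)$, vanishing outside an open set $\mathcal Y_t$. Let $\Pi_t(\cdot|w,y)$ be the law of $Y(1-t)$ given $W=w$ and $Y(t)=y$. We fix versions of $q_t$ and $\Pi_t$ that are defined everywhere.

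The *assignment mechanism* is
$$
\pi(w,y_0,y_1)=\mathbb P(T=1\mid W=w,Y(0)=y_0,Y(1)=y_1)=\Lambda\big((\ell+Q)(w,y_0,y_1)\big). \tag{1}
$$
Here $\Lambda$ is the logistic function, $\ell$ is a fixed measurable function, and $Q$ belongs to the space $\mathcal P_D$ of polynomials of degree at most $D$. Hidden confounders of any dimension enter through the dependence of $\pi$ on $(y_0,y_1)$. "Almost every assignment mechanism" means Lebesgue-almost every $Q\in\mathcal P_D$, for the given $\ell$. In particular, $Q$ can be arbitrarily small.

The densities of $(Y,T=t)$ given $W$ are
$$
\begin{aligned}
p_0(y|w)&=q_0(y|w)\int\big(1-\pi(w,y,u)\big)\,\Pi_0(du|w,y),\\
p_1(y|w)&=q_1(y|w)\int\pi(w,u,y)\,\Pi_1(du|w,y),
\end{aligned}\tag{2}
$$
and the propensity is $e(w)=\int p_1(y|w)\,dy$. Theorems 1 and 3 use the following regularity condition.

**(R)** The function $\ell$ is bounded on compact subsets of $\mathcal W\times\mathcal Y_0\times\mathcal Y_1$. On each compact subset of $\mathcal W\times\mathcal Y_t$, the function $p_t$ is bounded and Lipschitz, uniformly over $Q$ in bounded subsets of $\mathcal P_D$.

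For example, (R) holds if $\ell$ and $q_0$ are $C^1$ and $Y(1)=g(W,Y(0))$, where $g$ is $C^2$ and each $g(w,\cdot)$ is a diffeomorphism from $\mathcal Y_0$ onto $\mathcal Y_1$. It also holds if $\ell$ is a polynomial and the potential outcomes are jointly nondegenerate Gaussian given $W$, with $C^1$ mean and covariance.

## 3. Unbalanced Score Models

### 3.1 Motivation

A function $S=s(X)$ is a *prognostic score* if each $Y(t)$ is independent of $X$ given $S$. It is a *balancing score* if the propensity is a function of $S$ (Rosenbaum & Rubin, 1983).

Suppose that $S$ is prognostic but not balancing. Moving $x$ within a level set of $s$ changes who is treated and leaves the laws of the potential outcomes fixed. The units that leave the control group enter the treated group. So the change in $p_0$ and the change in $p_1$ describe the same units under the two treatments, and comparing them gives information about the effect. If $s$ were known, this would be an instrumental variable argument. We let the model learn $s$.

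### 3.2 Model

**Definition 1 (Score model).** A *score model* $M$ keeps the true law of $X$ and generates
$$
S=s(X),\qquad Z\mid X\sim p_M(z|S),\qquad T\mid X,Z\sim\mathrm{Bern}(\pi_M(X,Z)),\qquad Y(t)=f_t(S,Z). \tag{3}
$$
The score takes values in any standard Borel space. The prior $p_M(\cdot|S)$ is any density on $\mathbb R^n$. Each decoder $f_t(S,\cdot):\mathbb R^n\to\mathbb R^n$ is injective and $C^1$, with nonsingular Jacobian. All components are jointly measurable.

No smoothness in $x$ or in the score is required. Let $p_{M,t}(y|x)$ and $e_M(x)$ be the model's observed densities and propensity. Its *fitting error* and its *imputed counterfactual* are
$$
\delta(M)=\mathbb E\sum_{t=0}^1\big\|p_{M,t}(\cdot|X)-p_t(\cdot|W)\big\|_{L^1},\qquad
\hat Y_M=f_{1-T}\big(S,f_T^{-1}(S,Y)\big).
$$
If $Y$ lies outside the range of $f_T(S,\cdot)$, we count the imputation error as infinite.

**Definition 2 (Unbalanced model).** Let $X,\tilde X$ be conditionally i.i.d. given $S$, and put
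$$
\omega_M(\rho)=\mathbb P\big(|e_M(X)-e_M(\tilde X)|\le\rho\big).
$$
The model is *unbalanced* if $\omega_M(0)=0$. A class $\mathcal M$ is *uniformly unbalanced* if $\sup_{M\in\mathcal M}\omega_M(\rho)\to0$ as $\rho\to0$.

A balancing score is the opposite extreme, $\omega_M(0)=1$. Definition 2 involves only the model and the law of $X$, so it is not an assumption about counterfactuals. For instance, if $S\in[0,1]^k$ and $(S,e_M(X))$ has a density bounded by $B$, then $\omega_M(\rho)\le2B\rho$.

## 4. Identification and Estimation

### 4.1 Examples of Non-identification

Three examples show why the theorem takes the form it does.

**Example 1 (Fitting only $p(y|x,t)$).** Let $(U,T)$ be independent of $X$, with $T\sim\mathrm{Bern}(1/2)$ and $U\mid T\sim\mathcal N(T,1)$. Let $Y(0)=Y(1)=U+\epsilon$, with independent Gaussian noise. The prior $\mathcal N(0,1)$, the decoders $f_t(z)=z+t$ and the same noise reproduce $p(y|x,t)$. The hypotheses of Theorem 2 of Wu & Fukumizu (2021a) hold, but the model reports effect 1 and the true effect is 0.

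**Example 2 (Scores for means).** Take any observed law and any $a\in\mathbb R^n$. The potential outcomes $Y+a(t-T)$ are consistent with the data and have effect $a$. They come from a score model with $s(X)=X$, so some condition such as Definition 2 is needed. Their conditional means depend on $X$ only through $\mathbb E[Y-aT\mid X]$. If $(\mathbb E[Y|X],e(W))$ has a density, the propensity has no atoms given this mean score. Hence a score that is sufficient only for means, in the spirit of the B-scores of Intact-VAE, is compatible with every effect.

**Example 3 (An exceptional mechanism).** This is a linear selection model of the type in Olsen (1980). Let $X=(X_1,X_2)$ have a density on $\mathbb R\times(0,1)$. Let $V\sim\mathrm{Unif}(0,1)$ and $\epsilon\sim\mathcal N(0,1)$ be independent of each other and of $X$. Put
$$
T=\mathbf 1\{V<X_2\},\qquad Y(0)=Y(1)=Z=X_1+V+\epsilon.
$$
This is an unbalanced model with score $X_1$ and effect 0. Given $X$, the variable $V+T$ is uniform on $(X_2,X_2+1)$, so the law of $Z'=Z+T$ depends only on $X_1+X_2$. Since $Y=Z'-T$, an unbalanced model with score $X_1+X_2$ and effect $-1$ also fits. Condition (R) holds here, so an exceptional set cannot be avoided.

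### 4.2 Identification

For $y$ in the range of $f_0(S,\cdot)$, define the *link* $G(S,y)=f_1(S,f_0^{-1}(S,y))$ and its Jacobian $J(S,y)=|\det\partial_yG|$. Let $\kappa(S,y)$ be the model's density of $Y(0)$ given $S$. Outside that range put $G=\infty$ and $J=\kappa=0$. Products with $J=0$ are zero.

**Lemma 1 (Link equation).** *For any score model, the residual*
$$
R(X,y)=p_0(y|W)+J(S,y)\,p_1\big(G(S,y)\,|\,W\big)-\kappa(S,y) \tag{4}
$$
*satisfies $\mathbb E\int|R(X,y)|\,dy\le\delta(M)$.*

The following is the main identification result.

**Theorem 1 (Identification by fit).** *Assume (R) and $D\ge6(m+2n+3)$. For almost every $Q\in\mathcal P_D$, the following hold.*

1) *Every unbalanced score model with $\delta(M)=0$ has the true joint law of $(X,T,Y(0),Y(1))$. In particular, $\hat Y_M=Y(1-T)$ almost surely, the model's CATE is the true CATE, and its score is a true prognostic score.*
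2) *Such a model exists if the law of $(Y(0),Y(1))$ given $X$ is generated by some score, prior and decoders as in (3), and $W$ has no atoms given that score.*

The last condition holds if $W$ has a density and the true score is a $C^1$ submersion of $W$ into $\mathbb R^k$ with $k<m$. Thus a reduction by a single dimension is enough. Every coordinate of $W$ may affect the outcome, the effect and the hidden confounder.

Conclusion 1) does not assume that a prognostic score exists, or that $Y(1)$ is a function of $(X,Y(0))$. Both are consequences of the fit. Outside the null set, misspecification therefore shows up as lack of fit.

*Intuitions.* Take $N$ covariate values that share a score, and $N$ outcome values. The model must solve the $N^2$ equations $R(x_i,y_j)=0$. However flexible it is, these equations involve only $N(m+2n+2)$ numbers: the $w_i$, the $y_j$, and the values of $G,J,\kappa$ at the $y_j$. Where the link is wrong, the equations can be moved separately by perturbing $Q$. For $N>m+2n+2$ they then have no solution, for almost every $Q$. For a correct model, $\pi$ cancels from (4), so correct models are not excluded.

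Theorem 1 says nothing about a prescribed mechanism, such as a logit without interactions. The next theorem treats such cases. Call a score model *monotone* if its decoders do not depend on the score, as in Intact-VAE, and its link is the gradient of a convex function. For $n=1$ this means that the link is increasing.

**Theorem 2 (Identification without an exceptional set).** *Let $X=W\in\mathbb R^m$, and let the truth be a monotone score model with prior $p^*(z|x)$ and assignment $\pi^*(x,z)$. Assume that, on some open ball $U$ in the support of $X$:*

i) *the maps $x\mapsto p^*(\cdot|x)$ and $x\mapsto\pi^*(x,\cdot)p^*(\cdot|x)$ are $C^1$ into $L^1(\mathbb R^n)$;*

ii) *each $x$ has an instrument direction, that is, a vector $v$ with $\partial_vp^*(\cdot|x)=0$ and $\partial_ve(x)\ne0$;*

iii) *for at most $m$ points $x_i$ with pairwise different priors, and any instrument directions $v_i$ at them, every nontrivial linear combination of the functions $c_i=\partial_{v_i}(\pi^*p^*)(x_i,\cdot)$ is nonzero almost everywhere.*

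*Then every unbalanced monotone model with $\delta(M)=0$ has the true joint law of $(X,T,Y(0),Y(1))$.*

The function $c_i$ is the signed density of the units that change treatment when $x_i$ moves in direction $v_i$. Condition iii) strengthens identifiability of finite mixtures of these densities. The conditions concern only the truth. The fitted model can have any measurable score and any prior.

**Corollary 1 (Outcome noise).** *Suppose that independent noise $\mathcal N(0,\Sigma_t(X))$ is added to the true $Y(t)$, and noise $\mathcal N(0,\Sigma'_t(X))$ to the model's. Assume either that $\Sigma'_t=\Sigma_t$, or that the noiseless outcomes are bounded in both the truth and the model. If the model fits the noisy observed law, then $\delta(M)=0$. Hence, under Theorem 1 or 2 for the noiseless outcomes, it gives the true CATE.*

Noise inside the decoders is also allowed. Suppose $Y(t)=f_t(S,Z_t)$, where $Z_0$ and $Z_1$ have the same law given $(X,T)$. Replacing $Z_1$ by $Z_0$ changes neither the observed law nor the CATE, and the theorems can be applied to the resulting process.

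### 4.3 Estimation

A learned model never fits exactly. The next theorem shows that approximate fit gives nearly proportional accuracy.

**Theorem 3 (Stability).** *Assume (R). Let $0<\alpha<1$, let $N>(m+2n+2)/(1-\alpha)$ be an integer, and let $D\ge6N$. For almost every $Q\in\mathcal P_D$, every uniformly unbalanced class $\mathcal M$ satisfies*
$$
\lim_{\delta\downarrow0}\ \sup_{M\in\mathcal M:\ \delta(M)\le\delta}\ \mathbb P\big(|\hat Y_M-Y(1-T)|>\delta^\alpha\big)=0,
$$
*where an empty supremum is zero.*

There is no condition on the size of $\mathcal M$. The exponent cannot exceed 1 in general. Indeed, shifting $f_1$ by a vector $a$ in a correct model makes the error $|a|$ for every control unit, while $\delta(M)=O(|a|)$ if $\partial_yp_1$ is integrable.

To obtain an estimator, suppose that $\mathcal M$ has known finite subsets $\mathcal M_u$, for $0<u<1$, with
$$
\log|\mathcal M_u|\le Cu^{-a},\qquad \min_{M\in\mathcal M_u}\delta(M)\le u, \tag{5}
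$$
for some $a>0$. Given $L$ i.i.d. observations, put $u=L^{-1/(2+a)}$. Following Yatracos (1985), choose
$$
\hat M\in\operatorname*{argmin}_{M\in\mathcal M_u}\ \max_A\Big|\frac1L\sum_{i=1}^L\big(\mathbf 1_A(X_i,T_i,Y_i)-\mathbb P_M(A\mid X_i)\big)\Big|, \tag{6}
$$
where $A$ ranges over the sets $\{(x,t,y):p_{M',t}(y|x)>p_{M'',t}(y|x)\}$ with $M',M''\in\mathcal M_u$.

**Corollary 2 (Estimation).** *Under Theorem 3 and (5), a new unit satisfies*
$$
|\hat Y_{\hat M}-Y(1-T)|=O_{\mathbb P}\big(L^{-\alpha/(2+a)}\big).
$$
*If the true outcomes and all decoders in $\mathcal M$ are bounded by one constant, the CATE of $\hat M$ converges to $\tau$ in $L^1(\mathbb P_X)$, in probability.*

For example, suppose that $X=W$, that $\mathcal M$ contains the truth, and that its observed densities lie in a Hölder ball of order $\lambda$ on a cube. Then $a=(m+n)/\lambda$, and the rate is $L^{-\alpha\lambda/(2\lambda+m+n)}$. Up to the factor $\alpha$ in the exponent, this is the usual rate for estimating the observed density.

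## 5. The Synthetic Design of Intact-VAE

The synthetic experiments of Wu & Fukumizu (2021a) are derived from the design
$$
Z\mid X\sim\mathcal N(h(X),k(X)),\qquad T\mid X,Z\sim\mathrm{Bern}\big(\Lambda(l(X)+\gamma Z)\big),\qquad Y(t)=f_t(Z), \tag{7}
$$
with added Gaussian noise, which Corollary 1 handles. Here $Z$ is scalar, and it is a hidden confounder when $\gamma\neq0$.

**Corollary 3 (Gaussian–logistic design).** *In (7), let $f_0,f_1$ be decoders with an increasing link, and let $\gamma\in\mathbb R$ be arbitrary. Suppose that, on an open ball in the support of $X$, the functions $h$, $k>0$ and $l$ are $C^1$ and*
$$
\nabla l\notin\operatorname{span}(\nabla h,\nabla k).
$$
*Then every unbalanced monotone model that fits has the true joint law of $(X,T,Y(0),Y(1))$.*

In that paper $X\in\mathbb R^3$, and $h,k,l$ are linear with random coefficients. For continuously distributed coefficients, the gradient condition holds almost surely. The truth is then unbalanced, because $e$ is strictly increasing in $l$ given $(h,k)$. So the effects are identified in the full design, although no coordinate of $X$ is an instrument or a proxy. The learner need not know that the prior is Gaussian or that the assignment is logistic.

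Their unconfounded variant is the case $\gamma=0$. Their instrument variant has a positive prior that does not depend on $x$, so condition iii) of Theorem 2 concerns one function and holds directly. In their pure proxy variant, $l$ is constant and the true score is balancing. Our results do not cover that variant.

## 6. Conclusion

For almost every assignment mechanism, an injective generative model with an unbalanced score cannot fit the observed distribution and be wrong about the counterfactuals. This gives a valid form of the principle proposed with Intact-VAE, without a Gaussian prior or designated auxiliary variables. It also gives a design rule: model the treatment jointly with the outcome, fit the whole conditional distribution, and leave variation in the propensity outside the score.

## 7. Proofs

**Proof of Lemma 1.** For $y=f_0(S,z)$, a change of variables gives
$$
p_{M,0}(y|X)=(1-\pi_M(X,z))\,\kappa,\qquad J\,p_{M,1}(G|X)=\pi_M(X,z)\,\kappa.
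$$
So (4) vanishes when $p_t$ is replaced by $p_{M,t}$. Since $G(S,\cdot)$ is injective on its domain,
$$
\int J\,h(G)\,dy\le\int h(u)\,du\qquad\text{for every measurable }h\ge0. \tag{8}
$$
Apply the triangle inequality, and then (8) with $h=|p_1-p_{M,1}|$. ∎

### 7.1 Two lemmas for Theorems 1 and 3

Fix $\alpha,N,D$ as in Theorem 3, and choose $\beta\in(\alpha,1)$ with
$$
N(1-\beta)>m+2n+2. \tag{9}
$$
For $b=1,2,\dots$, let $\mathcal W^b$ and $\mathcal Y_t^b$ be increasing compact subsets of $\mathcal W$ and $\mathcal Y_t$ whose interiors exhaust these sets.

We measure errors by
$$
d_{w,y}(u,c)=\begin{cases}|u-c|&\text{if }\Pi_0(\cdot|w,y)\text{ is a point mass},\\ |u-c|^2&\text{otherwise.}\end{cases}
$$
For each $(w,y,c)$ there is a polynomial $\chi(u)$ of degree at most 2 such that
$$
\chi(c)=0,\qquad \chi(u)=d_{w,y}(u,c)\quad\text{for }\Pi_0(\cdot|w,y)\text{-a.e. }u. \tag{10}
$$
For a point mass at $u^*$, take $\chi(u)=\langle v,u-c\rangle$, where $v$ is a unit vector with $\langle v,u^*-c\rangle=|u^*-c|$. Otherwise take $\chi(u)=|u-c|^2$. The coefficients are bounded when $c$ is bounded.

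**Definition 3 (Grid).** A *$(b,\eta)$-grid* consists of points $w_i\in\mathcal W^b$ and $(y_j,y'_j,J_j,\kappa_j)\in\mathcal Y_0^b\times\mathcal Y_1^b\times[0,b]^2$, for $1\le i,j\le N$, such that:

(a) $|w_i-w_{i'}|\ge1/b$ for $i\ne i'$, $|y_j-y_{j'}|\ge1/b$ for $j\ne j'$, and $q_0(y_j|w_i)\ge1/b$ for all $i,j$;

(b) each $\Pi_{ij}:=\Pi_0(\cdot|w_i,y_j)$ gives mass at least $1/b$ to
$$
A_{ij}=\big\{u\in\mathcal Y_1^b:\ d_{w_i,y_j}(u,y'_j)\ge\eta,\ \ |u-y'_{j'}|\ge1/b\text{ for all }j'\ne j\big\}.
$$

Its residuals are $R_{ij}=p_0(y_j|w_i)+J_j\,p_1(y'_j|w_i)-\kappa_j$.

A grid records $N^2$ well-separated places at which a link is wrong by at least $\eta$. The definition mentions no model. Whether a tuple is a grid does not depend on $Q$, but its residuals do.

**Lemma 2 (No grid fits).** *For almost every $Q\in\mathcal P_D$ the following holds. For each $b$ and all sufficiently small $r>0$, every $(b,r^\beta)$-grid has $\max_{i,j}|R_{ij}|>r$.*

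**Proof.** Give $\mathcal P_D$ the Euclidean norm of the coefficients. Fix $b$ and a ball $\mathcal B\subset\mathcal P_D$. Constants $c,C>0$ may depend on these, but not on the grid, $r$ or $\eta$.

*Step 1: one grid.* We show that each $(b,\eta)$-grid satisfies
$$
\mathrm{Leb}\big\{Q\in\mathcal B:\max_{i,j}|R_{ij}|\le r\big\}\le C\,(r/\eta)^{N^2}. \tag{11}
$$
Let $\chi_{ij}$ be the polynomial in (10) for $(w_i,y_j,y'_j)$. Define
$$
\phi_{ij}(w,u_0,u_1)=\chi_{ij}(u_1)\prod_{i'\ne i}|w-w_{i'}|^2\prod_{j'\ne j}|u_0-y_{j'}|^2\,|u_1-y'_{j'}|^2 .
$$
This polynomial has degree at most $6N-4$ and norm at most $C$. It has three further properties:

- It vanishes whenever $u_1\in\{y'_1,\dots,y'_N\}$.
- It vanishes whenever $(w,u_0)=(w_{i'},y_{j'})$ with $(i',j')\ne(i,j)$.
- Up to a $\Pi_{ij}$-null set, $\phi_{ij}(w_i,y_j,\cdot)$ is nonnegative, and is at least $b^{-6(N-1)}\eta$ on $A_{ij}$.

By the last two properties, the $\phi_{ij}$ are linearly independent. Let $V$ be their span, fix $Q_0\in V^\perp$, and write $Q_a=Q_0+\sum a_{ij}\phi_{ij}$.

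By (2) and the first property, $p_1(y'_j|w_i)$ does not depend on $a$. By the second, $p_0(y_j|w_i)$ depends only on $a_{ij}$. Suppose that $Q_a,Q_{\tilde a}\in\mathcal B$. Both logits at $(w_i,y_j,u)$ are bounded by $C$ for $u\in A_{ij}$, so $\Lambda'\ge c$ between them. By the third property, the difference of the two integrands in (2) has a constant sign $\Pi_{ij}$-a.e. Restricting the integral to $A_{ij}$, and using (a) and (b), gives
$$
|R_{ij}(Q_a)-R_{ij}(Q_{\tilde a})|\ge c\,\eta\,|a_{ij}-\tilde a_{ij}|.
$$
Hence the vectors $a$ with $Q_a\in\mathcal B$ and $\max|R_{ij}|\le r$ lie in a cube of side $Cr/\eta$. Since $\|\phi_{ij}\|\le C$, the image of this cube in $V$ has volume at most $C(r/\eta)^{N^2}$. Only a bounded set of $Q_0$ contributes, so Fubini's theorem gives (11).

*Step 2: all grids.* Let $r=2^{-\nu}$. The $(b,(r/2)^\beta)$-grids lie in a fixed bounded subset of $\mathbb R^{N(m+2n+2)}$. So they have an $r$-net, itself consisting of such grids, of size at most $Cr^{-N(m+2n+2)}$.

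By (R), the residuals are Lipschitz in the grid, uniformly over $Q\in\mathcal B$. If some grid has all residuals at most $r$ in absolute value, then some grid of the net has all residuals at most $Cr$. By (11), the $Q\in\mathcal B$ for which this happens lie in a set of measure at most
$$
C\,r^{N^2(1-\beta)-N(m+2n+2)}.
$$
By (9), these bounds are summable over $\nu$. By the Borel–Cantelli lemma, almost every $Q\in\mathcal B$ lies in only finitely many of these sets.

For $r'\in(r/2,r]$, a $(b,r'^\beta)$-grid is also a $(b,(r/2)^\beta)$-grid. So, for large $\nu$, its largest residual exceeds $r\ge r'$. Finally, take the union of the exceptional sets over $b$ and over balls of integer radius. ∎

The next lemma finds a grid inside any link that is wrong on a set of fixed positive probability.

**Lemma 3 (Small residuals force small errors).** *Let $Q$ satisfy the conclusion of Lemma 2. Let $S_k=s_k(X)$ be scores such that, for $W,\tilde W_k$ conditionally i.i.d. given $S_k$,*
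$$
\lim_{\rho\downarrow0}\limsup_{k\to\infty}\mathbb P(|W-\tilde W_k|\le\rho)=0. \tag{12}
$$
*Let $G_k,J_k,\kappa_k$ be any measurable functions of $(S_k,y)$, define $R_k$ by (4), and evaluate all four at $y=Y(0)$. Then, for every compact $K\subset\mathcal Y_1\times[0,\infty)^2$ and all positive $r_k\to0$,*
$$
\mathbb P\Big((G_k,J_k,\kappa_k)\in K,\ \ |R_k|\le r_k,\ \ d_{W,Y(0)}(Y(1),G_k)\ge r_k^\beta\Big)\to0 .
$$

**Proof.** Suppose that, along a subsequence, the probability is at least $3\theta>0$. Choose $b_0$ so that $K\subset\mathcal Y_1^{b_0}\times[0,b_0]^2$ and the event
$$
W\in\mathcal W^{b_0},\qquad Y(t)\in\mathcal Y_t^{b_0}\ \ (t=0,1),\qquad 1/b_0\le q_0(Y(0)|W)\le b_0
$$
has probability at least $1-\theta$. Let $F_k$ be the intersection of this event with the event in the lemma, viewed as a set of triples $(x,y_0,y_1)$. Put
$$
E_k=\big\{(x,y):\ \Pi_0\big(\{u:(x,y,u)\in F_k\}\,\big|\,\psi(x),y\big)\ge\theta\big\}.
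$$
Since $\mathbb P(F_k)\ge2\theta$, we have $\mathbb P((X,Y(0))\in E_k)\ge\theta$. Let $v=\mathrm{Leb}(\mathcal Y_0^{b_0})>0$. On $E_k$ we have $q_0\le b_0$. So, for $y$ uniform on $\mathcal Y_0^{b_0}$ and independent of $X$,
$$
\mathbb P((X,y)\in E_k)\ge\theta_1:=\theta/(b_0v).
$$

*Sampling a grid.* Draw $X_1,\dots,X_N$ conditionally i.i.d. given $S_k$. Independently, draw $y_1,\dots,y_N$ i.i.d. uniform on $\mathcal Y_0^{b_0}$. Given $S_k$, two applications of Jensen's inequality bound the probability that all $N^2$ pairs $(X_i,y_j)$ lie in $E_k$:
$$
\mathbb E_{X_1,\dots,X_N}\Big[\Big(\mathbb E_y\prod_i\mathbf 1_{E_k}(X_i,y)\Big)^N\Big]
\ge\Big(\mathbb E_y\big[(\mathbb E_X\mathbf 1_{E_k})^N\big]\Big)^N
\ge\big(\mathbb E_y\mathbb E_X\mathbf 1_{E_k}\big)^{N^2}.
$$
A third application, over $S_k$, shows that this event has probability at least $\theta_1^{N^2}$.

On this event put $w_i=\psi(X_i)$ and $(y'_j,J_j,\kappa_j)=(G_k,J_k,\kappa_k)(S_k,y_j)$. These triples do not depend on $i$, because the $X_i$ share their score. All residuals satisfy $|R_{ij}|\le r_k$.

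Let $b\ge\max(b_0,2/\theta)$, and write $B(c,\rho)$ for an open ball. We claim that these points form a $(b,r_k^\beta)$-grid, unless one of the following occurs:

(I) $|w_i-w_{i'}|<1/b$ for some $i\ne i'$;

(II) $|y_j-y_{j'}|<1/b$ for some $j\ne j'$;

(III) $q_0(y_j|w_i)\,\Pi_{ij}\big(B(y'_{j'},1/b)\big)>\theta/(2Nb_0)$ for some $i$ and some $j\ne j'$.

Indeed, if (I) and (II) fail, then (a) holds. If (III) fails, each of these balls has $\Pi_{ij}$-mass at most $\theta/(2N)$. By the definition of $E_k$, we then have $\Pi_{ij}(A_{ij})\ge\theta/2\ge1/b$, which is (b).

*The three exceptions are rare.* The probability of (I) is controlled by (12), and that of (II) is $O(b^{-n})$. For (III), treat a ball centred at $\infty$ as empty, and let
$$
\zeta(w,\rho)=\sup_c\int_{B(c,\rho)}q_1(u|w)\,du .
$$
Then $\zeta\le1$, and $\zeta(w,\rho)\to0$ as $\rho\to0$ for each $w$. The point $y'_{j'}$ does not depend on $y_j$. Integrating first over $y_j$, the left side of (III) has expectation at most $\mathbb E\,\zeta(W,1/b)/v$. By dominated convergence and Markov's inequality, the probability of (III) tends to zero as $b\to\infty$, uniformly in $k$.

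We can therefore fix $b$ so that the three exceptions have total probability below $\theta_1^{N^2}$ for all large $k$. For every large $k$ in the subsequence, there is then a $(b,r_k^\beta)$-grid with $\max|R_{ij}|\le r_k$. This contradicts Lemma 2. ∎

### 7.2 Proofs of the main results

**Proof of Theorem 3.** Take $Q$ outside the null set of Lemma 2, and outside the corresponding null set with the two treatments exchanged. Let $M_k\in\mathcal M$ satisfy $\delta(M_k)\le\delta_k$, where $0<\delta_k\to0$. Evaluate their $G_k,J_k,\kappa_k,R_k$ at $y=Y(0)$. We show that
$$
\mathbb P(|Y(1)-G_k|>\delta_k^\alpha)\to0. \tag{13}
$$
This covers the control units, for which $\hat Y_{M_k}=G_k$. The treated units follow by symmetry. Since the sequences are arbitrary, the theorem follows.

*Step 1: the scores satisfy (12).* We have $\mathbb E|e_{M_k}(X)-e(W)|\le\delta_k$. So, for $\rho'>0$,
$$
\mathbb P(|e(W)-e(\tilde W_k)|\le\rho')\le\omega_{M_k}(3\rho')+2\delta_k/\rho'.
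$$
Given $\theta>0$, Lusin's theorem provides a compact set of $W$-probability at least $1-\theta$ on which $e$ is uniformly continuous. Both $W$ and $\tilde W_k$ have the law of $W$. Hence, for all small enough $\rho$,
$$
\limsup_k\mathbb P(|W-\tilde W_k|\le\rho)\le2\theta+\sup_{M\in\mathcal M}\omega_M(3\rho').
$$
The right side can be made arbitrarily small.

*Step 2: the triples $(G_k,J_k,\kappa_k)$ stay in compact sets.* For measurable $h\ge0$ and $r,B>0$, Markov's inequality gives
$$
\mathbb P\big(h(X,Y(0))>r\big)\le\mathbb P\big(q_0(Y(0)|W)>B\big)+\frac Br\,\mathbb E\int h(X,y)\,dy. \tag{14}
$$
Since $\int\kappa_k\,dy=1$, the sequence $\kappa_k$ is bounded in probability. By (8), so is $J_k\mathbf 1\{G_k\in\mathcal Y_1^b\}$ for each $b$. It remains to prove
$$
\lim_{b\to\infty}\limsup_k\mathbb P(G_k\notin\mathcal Y_1^b)=0. \tag{15}
$$

Fix $c\in\mathcal Y_1$, and apply Lemma 3 to the triples $(c,0,\kappa_k)$. Since $\kappa_k$ is bounded in probability and $Y(1)\ne c$ almost surely,
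$$
\mathbb P\big(|p_0(Y(0)|W)-\kappa_k|\le r_k\big)\to0\qquad\text{for all positive }r_k\to0. \tag{16}
$$
If (15) fails, there are a subsequence and $b_k\to\infty$ along which $\mathbb P(G_k\notin\mathcal Y_1^{b_k})$ stays above a positive constant. By Lemma 1 and (8),
$$
\mathbb E\int\mathbf 1\{G_k\notin\mathcal Y_1^{b_k}\}\,|p_0-\kappa_k|\,dy\le\delta_k+\mathbb P\big(Y(1)\notin\mathcal Y_1^{b_k}\big)=:a_k\to0.
$$
By (14), $\mathbb P(G_k\notin\mathcal Y_1^{b_k},\,|p_0-\kappa_k|>\sqrt{a_k})\to0$. Together with (16) for $r_k=\sqrt{a_k}$, this gives $\mathbb P(G_k\notin\mathcal Y_1^{b_k})\to0$, a contradiction.

*Step 3: the error is small.* Put $r_k=\delta_k^{\alpha/\beta}$. Then $\delta_k/r_k\to0$, so Lemma 1 and (14) give $\mathbb P(|R_k|>r_k)\to0$. Lemma 3 and Step 2 now give
$$
\mathbb P\big(d_{W,Y(0)}(Y(1),G_k)\ge\delta_k^\alpha\big)\to0.
$$
In particular, $G_k\to Y(1)$ in probability. Each $G_k$ is a function of $(X,Y(0))$, so $Y(1)$ is almost surely a function of $(X,Y(0))$. Thus $\Pi_0(\cdot|W,Y(0))$ is almost surely a point mass, and $d$ is the ordinary distance. This proves (13). ∎

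**Proof of Theorem 1.** 1) Apply Theorem 3 with $N=m+2n+3$ and $0<\alpha<1/N$. A single unbalanced model forms a uniformly unbalanced class. So $\delta(M)=0$ implies $\hat Y_M=Y(1-T)$ almost surely. Under the model, the same identity holds by construction. The two laws of $(X,T,Y)$ agree, and the missing outcome is the same function of $(X,T,Y)$ under both. Hence the joint laws agree.

2) Complete the given score, prior and decoders by
$$
\pi_M(x,z)=\pi\big(\psi(x),f_0(s(x),z),f_1(s(x),z)\big).
$$
Then $\delta(M)=0$ and $e_M(X)=e(W)$ almost surely. Fix $w\ne\tilde w$, and add to $Q$ the polynomial $a\langle\,\cdot-\tilde w,w-\tilde w\rangle$ in the covariate. This leaves $e(\tilde w)$ fixed and makes $e(w)$ strictly increasing in $a$. So $\{Q:e(w)=e(\tilde w)\}$ is a null set. Since $W\ne\tilde W$ almost surely, Fubini's theorem gives $\omega_M(0)=0$ for almost every $Q$. ∎

**Proof of Theorem 2.** The fitted $G$ and $J$ do not depend on the score. Define
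$$
\Phi(x)=p_0(\cdot|x)+J(\cdot)\,p_1(G(\cdot)|x)\in L^1(\mathbb R^n).
$$
By i) and (8), $\Phi$ is $C^1$ on $U$, whatever the fitted score is. By Lemma 1, $\Phi(X)=\kappa(S,\cdot)$ almost surely.

*Step 1: a level set of $\Phi$ on which the propensity varies.* Let $r$ be the largest rank of $\mathrm d\Phi$ on $U$, attained at $x_0$. Choose a bounded linear map $A:L^1\to\mathbb R^r$ such that $A\,\mathrm d\Phi(x_0)$ is onto. Then $\xi=A\Phi$ is a submersion near $x_0$. By maximality of $r$, we have $\ker\mathrm d\xi=\ker\mathrm d\Phi$ there.

Complete $\xi$ to $C^1$ coordinates in which a neighbourhood $U'$ of $x_0$ is a product of balls. On $U'$, the map $\Phi$ is a $C^1$ function of $\xi$. So the range of $\mathrm d\Phi$ is one fixed $r$-dimensional space along each slice $\{\xi=\text{const}\}$.

Suppose that $e$ were constant on every slice. Let $X,\tilde X$ be conditionally i.i.d. given $S$. Then $\Phi(X)=\Phi(\tilde X)$ almost surely, so $e(X)=e(\tilde X)$ whenever both points lie in $U'$. By Jensen's inequality, that event has probability at least $\mathbb P(X\in U')^2>0$. Since $e_M=e$ almost surely, this contradicts Definition 2. So $e$ varies on some slice. In particular, $r<m$.

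*Step 2: a linear relation.* There are two cases on this slice.

- If the true prior is constant on it, choose a tangent vector $v$ with $\partial_ve\ne0$. This is an instrument direction, and $\partial_v\Phi=0$.
- Otherwise the prior takes infinitely many values, because the slice is connected. Choose $r+1\le m$ points with different priors, and an instrument direction at each. The $r+1$ derivatives of $\Phi$ lie in an $r$-dimensional space.

In both cases there is a nontrivial relation $\sum_ia_i\,\partial_{v_i}\Phi(x_i)=0$ among points to which iii) applies. So $\nu=\sum_ia_ic_i$ is nonzero almost everywhere.

*Step 3: the links agree.* Let $\nu_t$ be the signed density obtained by pushing $\nu$ forward through the true decoder $f_t^*$. Since $\partial_{v_i}p^*=0$,
$$
\sum_ia_i\,\partial_{v_i}p_0(\cdot|x_i)=-\nu_0,\qquad \sum_ia_i\,\partial_{v_i}p_1(\cdot|x_i)=\nu_1.
$$
The relation therefore reads $\nu_0=J\,\nu_1(G)$, which gives $|\nu_0|=J\,|\nu_1|(G)$. The densities $|\nu_0|$ and $|\nu_1|$ have the same total mass, so $G$ pushes $|\nu_0|$ forward to $|\nu_1|$. The true link $G^*$ does the same.

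McCann (1995) proved that two gradients of convex functions which push the same absolutely continuous probability measure to the same target agree almost everywhere for that measure. After normalizing, $G=G^*$ almost everywhere on the range of $f_0^*$. Thus $Y(1)=G(Y(0))$ almost surely, and so $\hat Y_M=Y(1-T)$ almost surely. The joint laws agree as in the proof of Theorem 1. ∎

**Proof of Corollary 1.** For almost every $x$ and each $t$,
$$
p_t*\mathcal N(0,\Sigma_t)=p_{M,t}*\mathcal N(0,\Sigma'_t).
$$
If the common mass is zero, there is nothing to prove. In the bounded case, the log moment generating function of the left side at $\lambda v$ is $\lambda^2v^\top\Sigma_tv/2+O(\lambda)$ as $\lambda\to\infty$. The same holds on the right with $\Sigma_t'$, so $\Sigma_t=\Sigma'_t$. In both cases, dividing Fourier transforms by the common Gaussian factor gives $p_t=p_{M,t}$. The noise has mean zero and does not change the CATE. ∎

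**Proof of Corollary 2.** Let $\Delta$ be the largest deviation of an average in (6) from its expectation $\mathbb P(A)-\mathbb P_M(A)$. There are at most $|\mathcal M_u|^3$ such averages. Hoeffding's inequality gives $\Delta=O_{\mathbb P}(\sqrt{u^{-a}/L})=O_{\mathbb P}(u)$.

Choose $M_0\in\mathcal M_u$ with $\delta(M_0)\le u$. By (6), every set $A$ in the collection satisfies $|\mathbb P(A)-\mathbb P_{\hat M}(A)|\le u/2+2\Delta$. The $L^1$ distance between $\hat M$ and $M_0$ equals $2(\mathbb P_{\hat M}(A)-\mathbb P_{M_0}(A))$ for the set $A$ defined by this pair. Hence $\delta(\hat M)\le3u+4\Delta=O_{\mathbb P}(u)$.

By Theorem 3, for each fixed $B$,
$$
\mathbb P\big(|\hat Y_{\hat M}-Y(1-T)|>(Bu)^\alpha\big)\le\mathbb P\big(\delta(\hat M)>Bu\big)+o(1),
$$
which gives the rate.

Now let all outcomes and decoders be bounded by $B_0$, and set $\hat Y_M=0$ where it is undefined. The model's CATE is $\tau_M(x)=\mathbb E_M[(2T-1)(Y-\hat Y_M)\mid X=x]$. Therefore
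$$
\mathbb E|\tau_M(X)-\tau(X)|\le2B_0\,\delta(M)+\mathbb E|\hat Y_M-Y(1-T)|.
$$
At $M=\hat M$, both terms tend to zero in probability. ∎

**Proof of Corollary 3.** We check the conditions of Theorem 2. Condition i) follows by dominated convergence. Since $e$ is strictly increasing in $l$ given $(h,k)$, with positive derivative, the instrument directions are the $v$ with $\partial_vh=\partial_vk=0$ and $\partial_vl\ne0$. This gives ii).

Put $\theta=h/k$. Up to a nonzero constant,
$$
c_j(z)=\Lambda'(l_j+\gamma z)\exp\big(-z^2/(2k_j)+\theta_jz\big),
$$
and different priors give different pairs $(k_j,\theta_j)$. If $\gamma\ne0$, shrink the ball so that $\theta$ varies by less than $|\gamma|$ on it.

Suppose that a nontrivial combination of the $c_j$ vanishes on a set of positive measure. It is meromorphic, so it vanishes identically on $\mathbb C$. Discard the terms with zero coefficient.

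First let $\gamma\ne0$. Fix a value $l$ among the $l_j$, and collect its terms as $\Lambda'(l+\gamma z)H(z)$, where
$$
H(z)=\sum_{j:\,l_j=l}a_j\exp\big(-z^2/(2k_j)+\theta_jz\big).
$$
The factor $\Lambda'(l+\gamma z)$ has poles at $z_\nu=(-l+\mathrm i\pi(2\nu+1))/\gamma$ for $\nu\in\mathbb N$, and the other terms have no poles there. So $H(z_\nu)=0$ for all $\nu$.

Let $k_*$ be the smallest variance in $H$, and multiply by $\exp(z_\nu^2/(2k_*))$. The real part of $z_\nu$ is constant and that of $z_\nu^2$ tends to $-\infty$. So the terms with $k_j>k_*$ tend to zero, and the remaining terms satisfy
$$
\sum_{j}a'_j\,e^{2\pi\mathrm i\nu\theta_j/\gamma}\to0\qquad(\nu\to\infty),
$$
with all $a'_j\ne0$. The numbers $e^{2\pi\mathrm i\theta_j/\gamma}$ in this sum are distinct, by our choice of ball. The Cesàro mean of its squared modulus therefore tends to $\sum_j|a'_j|^2>0$, a contradiction.

If $\gamma=0$, the whole combination has the form of $H$ and vanishes everywhere. The same argument applies at the points $z_\nu=\mathrm i\pi(2\nu+1)/\gamma'$, for any $\gamma'$ larger than all $|\theta_j-\theta_{j'}|$. This proves iii). ∎

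## 8. Discussions

The exceptional set in Theorems 1 and 3 plays the role that unfaithful distributions play in causal discovery. It is null but not empty, and the theorems do not tell us whether a given mechanism lies in it. The perturbation also depends on both potential outcomes. If part of the outcome noise is known not to influence assignment, the theorems should be applied to the noiseless outcomes, as in Corollary 1.

The rate in Corollary 2 holds in probability, for a fixed truth, and for outcomes observed without added noise. It is not uniform near the exceptional set. For the CATE we prove consistency but no rate.

Definition 2 requires continuous variation in the propensity, so purely discrete covariates are not covered. Finally, (6) is a statistical construction, and we make no claim about its computational cost. Theorem 3 applies to any training method, including a VAE or a normalizing flow, that attains a small fitting error within a uniformly unbalanced class.
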